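# Learning Ferromagnetic Restricted Boltzmann Machines via Cluster Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bresler, Koehler and Moitra showed that a greedy algorithm learns ferromagnetic Restricted Boltzmann Machines of bounded degree in nearly quadratic time from logarithmically many samples. Their proof uses the Griffiths–Hurst–Sherman inequality to show that influence is submodular, and a separate argument to show that every missing neighbor has noticeable influence. We replace both steps with one identity, proved by exchanging two samples on a cluster. The hypotheses are unchanged, and the dependence on the degree and on the interaction strength remains singly exponential. The only result we use without proof is Hoeffding's inequality.

## 1 Introduction

### 1.1 Background

A graphical model records which variables of a high-dimensional distribution interact directly. When every variable is observed, the graph can be learned efficiently for trees [CL68] and for Ising models of bounded degree [Bre15, VMLC16, KM17].

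Latent variables make the problem harder. A *Restricted Boltzmann Machine* (RBM) is an Ising model on a bipartite graph in which only one side, consisting of $n$ nodes, is observed. Summing out a hidden node of degree $r$ creates an interaction of order $r$, and general algorithms for the resulting Markov random field (MRF) take time $n^{O(r)}$ [KM17, HKM17]. Bresler, Koehler and Moitra [BKM19] showed that this is unavoidable if sparse parity with noise is hard. They also showed that nearly quadratic time suffices for *ferromagnetic* RBMs, whose interactions and external fields are nonnegative.

To find the two-hop neighbors of a node $i$, their algorithm greedily maximizes the influence
$$I_i(S)=\mathbb E[X_i\mid X_j=+1\text{ for all }j\in S].$$
Its analysis has two structural ingredients.

1. The function $I_i$ is monotone and submodular. This is proved by interpolating with continuous external fields and integrating the inequalities of Griffiths [Gri67] and of Griffiths, Hurst and Sherman (GHS) [GHS70].
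2. A set that misses a two-hop neighbor falls short of the maximum by an amount independent of $n$.

The second ingredient alone gives an algorithm whose cost is doubly exponential in the interaction strength. The GHS inequality is what removes one exponential. The closest later work, by Goel [Goe19], shows the same tradeoff. She avoids GHS and allows arbitrary fields, using a power series expansion over two copies of the model followed by an entropy argument, but her bounds are doubly exponential. This raises a question: *do the singly exponential bounds need the GHS inequality at all?*

### 1.2 Our Results

We show that they do not, by giving an elementary proof of the main theorem of [BKM19].

**Theorem 1.1 (Informal).** *Consider a ferromagnetic RBM in which each observed node has at most $d$ two-hop neighbors, each edge has weight at least $\alpha$, and the total weight at each node is at most $\beta$. A greedy algorithm recovers all two-hop neighborhoods, and learns the observed distribution as an MRF, using $(e^\beta/\alpha)^{O(d)}\log n$ samples and $(e^\beta/\alpha)^{O(d)}n^2\log n$ time.*

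Theorems 4.2 and 4.3 give the precise statements. If the RBM has maximum degree $D$, one can take $d=D^2$.

The idea is as follows. The gain from fixing a further set $T$ to $+1$ is the probability that two independent samples disagree along an open path from $i$ to $T$, in a suitable percolation. In an RBM, every such path reaches a two-hop neighbor $j$ after two edges. A union bound over $j$ therefore bounds the total remaining gain by $d$ terms. Fixing $j$ alone collects at least half of its term, since the hidden spin between $i$ and $j$ equals $+1$ with probability at least $1/2$. This replaces the first ingredient. Each term is also at least the probability of an explicit event on three spins and two edges, which gives the second.

### 1.3 Further Discussion

The swapping identity is a variant of a known one. Exchanging two samples on a disagreement cluster goes back to van den Berg [vdB93], and was developed by Sheffield [She05]. The two-copy bond representation is that of Chayes, Machta and Redner [CMR98]. The nearest statements to Lemma 3.1 are Propositions 3.1 and 3.2 of Aizenman, Harel and Peled [AHP20]. We prove the version we need in full.

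The plan of growing a set, pruning it and fitting a local model is from [BKM19]. The geometric convergence argument is that of Nemhauser, Wolsey and Fisher [NWF78]. Das and Kempe [DK11] showed that it needs only approximate submodularity, and Goel [Goe19] suggested looking for such a property in RBMs with arbitrary fields. Our contribution is to derive both structural ingredients from the first two edges of a disagreement path.

We lose a factor of two relative to exact submodularity, which affects only the constant in the number of greedy rounds. We do not reprove the separate results of [BKM19] on hardness, on inference, or on Ising models with edges between hidden nodes.

## 2 Preliminaries

**Definition 2.1.** Let $(V,E)$ be a bipartite graph whose sides are the *observed* nodes $[n]$ and a finite set of *hidden* nodes. A *ferromagnetic RBM* is a distribution $\mu$ on $\{\pm1\}^V$ proportional to
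$$W(\sigma)=\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big),$$
where $J_{uv}>0$ and $h_v\ge0$. It is *$(\alpha,\beta)$-nondegenerate* if $J_{uv}\ge\alpha$ for every edge and $h_v+\sum_uJ_{uv}\le\beta$ for every node $v$. A *sample* is the restriction $X$ of $\sigma\sim\mu$ to $[n]$.

**Definition 2.2.** The *two-hop neighborhood* $N(i)$ of an observed node $i$ is the set of other observed nodes that share a hidden neighbor with $i$.

Throughout, we fix an $(\alpha,\beta)$-nondegenerate ferromagnetic RBM with $|N(i)|\le d$ for all $i$. The parameters $0<\alpha\le\beta$ and $d\ge1$ are known. Set
$$q=\frac1{1+e^{2\beta}},\qquad \eta=4\alpha^2q^3 .$$
Both $q$ and $\alpha q$ are less than $1/2$, so $\eta<1/2$. We write $\mu_S$ for $\mu$ conditioned on $\sigma_v=+1$ for all $v\in S$.

**Lemma 2.3.**

(a) *Under $\mu$, given all other spins, $\sigma_v=-1$ with probability $1/(1+e^{2L_v})\in[q,1-q]$, where $L_v=h_v+\sum_uJ_{uv}\sigma_u$.*

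(b) (Griffiths) *For all $S$ and $v$, we have $\mu_S(\sigma_v=+1)\ge1/2$.*

*Proof.* Part (a) follows from the formula for $W$ and $|L_v|\le\beta$. For (b), the mean of $\sigma_v$ under $\mu_S$ is a positive multiple of $\sum_\sigma\sigma_vW(\sigma)\prod_{u\in S}(1+\sigma_u)$. The summand expands into monomials with nonnegative coefficients, and each monomial sums to $0$ or $2^{|V|}$. ∎

## 3 Influence and Disagreement Paths

Fix an observed node $i$ and let $N=N(i)$. For $S\subseteq[n]\setminus\{i\}$, define
$$P(S)=\mu_S(\sigma_i=+1)=\frac{1+I_i(S)}2,\qquad R(S)=\frac1{P(S)}\in[1,2].$$
Maximizing the influence is the same as minimizing $R$.

**Lemma 3.1 (Swapping identity).** *Let $S,T\subseteq[n]\setminus\{i\}$. Draw $\sigma\sim\mu_S$ and $\tau\sim\mu_{S\cup T}$, and declare each edge $uv$ open with probability $1-e^{-4J_{uv}}$, all independently. Let $A$ be the event that some open path from $i$ to $T$ has $\sigma=-1$ and $\tau=+1$ at all of its nodes. Then $P(S\cup T)-P(S)=\Pr[A]$. Equivalently,*
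$$R(S)-R(S\cup T)=R(S)\,\Pr[A\mid\tau_i=+1].\tag{1}$$

*Proof.* Put $s=(\tau+\sigma)/2$ and $t=(\tau-\sigma)/2$, so that $\sigma_u\sigma_v+\tau_u\tau_v=2s_us_v+2t_ut_v$. Let $F$ be the set of open edges $uv$ with $t_ut_v=1$. Subject to the constraints $\sigma=+1$ on $S$ and $\tau=+1$ on $S\cup T$, the probability of a triple $(\sigma,\tau,F)$ is proportional to
$$\exp\Big(2\sum_{uv\in E}J_{uv}s_us_v+2\sum_vh_vs_v\Big)\prod_{uv\in F}2\sinh(2J_{uv})\,\mathbf 1[t_ut_v=1]\prod_{uv\in E\setminus F}e^{-2J_{uv}|t_ut_v|}.\tag{2}$$
Indeed, when $t_ut_v=1$, the factor $e^{2J_{uv}t_ut_v}$ of $W(\sigma)W(\tau)$ splits into $2\sinh(2J_{uv})$ for an open edge and $e^{-2J_{uv}}$ for a closed one. When $t_ut_v\in\{0,-1\}$, that factor already equals $e^{-2J_{uv}|t_ut_v|}$.

Let $K$ be the component of $i$ in $(V,F)$. If $K$ misses $T$, exchange $\sigma$ and $\tau$ on $K$, keeping $F$ fixed. This respects the constraints, since $\sigma=\tau$ on $S$. It preserves $s$, $|t|$, and $t_ut_v$ for each $uv\in F$, so it preserves (2). It is an involution that negates $t_i$. Hence the event $K\cap T=\emptyset$ contributes zero to $\mathbb E[t_i]$.

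If $K$ meets $T$, then $K$ has at least two nodes, so $t$ is constant and nonzero on $K$. Since $t\ge0$ on $T$, this constant is $1$. Thus $K$ meets $T$ exactly when $A$ occurs, and in that case $t_i=1$. We conclude that
$$P(S\cup T)-P(S)=\mathbb E[t_i]=\Pr[A].$$
To get (1), divide by $P(S)P(S\cup T)$, and note that $A$ implies $\tau_i=+1$, an event of probability $P(S\cup T)$. ∎

We now obtain everything the algorithm needs to know about the gap $\Delta(S)=R(S)-R(N)$.

**Theorem 3.2.** *The function $\Delta$ is nonincreasing, takes values in $[0,1]$, and vanishes when $N\subseteq S$. If $N\not\subseteq S$, then:*

(a) *some $j\in N\setminus S$ satisfies $\Delta(S\cup\{j\})\le\big(1-\frac1{2d}\big)\Delta(S)$;*

(b) *$\Delta(S)\ge2\eta$.*

*Proof.* By (1), $R$ is nonincreasing. Every path from $i$ to another observed node begins $i,a,j$, with $a$ hidden and $j\in N$. No such path has $\sigma=-1$ throughout when $\sigma\sim\mu_N$, so (1) also gives $R(N\cup S)=R(N)$. This proves the first sentence.

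(a) For $j\in N\setminus S$, let $B_j$ be the following event in the experiment of Lemma 3.1:

> for some hidden node $a$, the edges $ia$ and $aj$ are open and $\sigma_i=\sigma_a=\sigma_j=-1$.

This event does not involve $\tau$, and its probability $w_j$ does not depend on $T$.

First take $T=N$. If $A$ occurs, then so does some $B_j$. By (1),
$$\Delta(S)\le R(S)\sum_{j\in N\setminus S}w_j.\tag{3}$$

Next take $T=\{j\}$. Reveal $\sigma$ and the open edges, and if $B_j$ occurs, choose a node $a$ that witnesses it. Given $\tau_i=+1$, the law of $\tau$ is $\mu_{S\cup\{i,j\}}$. So $\tau_i=\tau_j=+1$, and $A$ occurs provided that $\tau_a=+1$. By Lemma 2.3(b), this has probability at least $1/2$. By (1),
$$\Delta(S)-\Delta(S\cup\{j\})\ge\tfrac12R(S)\,w_j.\tag{4}$$
Choosing $j$ with the largest $w_j$ and comparing (3) with (4) proves (a).

(b) Take any $j\in N\setminus S$ and a common neighbor $a$ of $i$ and $j$. By Lemma 2.3(a), $\sigma_a=-1$ with probability at least $q$. Let $v\in\{i,j\}$ and $J=J_{av}\in[\alpha,\beta]$. When $\sigma_a=-1$, we have $L_v\le\beta-2J$. So given $\sigma_a=-1$ and any state of the other spins and edges, the probability that $av$ is open and $\sigma_v=-1$ is at least
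$$\frac{1-e^{-4J}}{1+e^{2\beta-4J}}=\frac{2\sinh 2J}{e^{2J}+e^{2\beta-2J}}\ge\frac{4\alpha}{1+e^{2\beta}}=4\alpha q.$$
The bound on the denominator is the inequality $(e^{2J}-1)(e^{2\beta-2J}-1)\ge0$. Hence $w_j\ge q(4\alpha q)^2=4\eta$, and (4) gives $\Delta(S)\ge2\eta$. ∎

## 4 A Greedy Algorithm for Ferromagnetic RBMs

It remains to account for sampling error. Given $M$ independent samples, we estimate $\Pr[G\mid B]$ by the frequency of $G$ among the samples in $B$. If there are none, we use $1/2$.

**Lemma 4.1.** *If $\Pr[B]\ge b>0$ and $0<\varepsilon\le1/2$, the estimate has error greater than $\varepsilon$ with probability at most $2e^{-Mb\varepsilon^2}$.*

*Proof.* Hoeffding's inequality [Hoe63] states that the average of $m$ independent $\{0,1\}$-valued variables is farther than $\varepsilon$ from its mean with probability at most $2e^{-2m\varepsilon^2}$. Apply it conditionally on the number $m$ of samples in $B$; the bound is trivial when $m=0$. Since $m$ is binomial and $1-e^{-2\varepsilon^2}\ge\varepsilon^2$,
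$$\mathbb E\,e^{-2m\varepsilon^2}=\big(1-\Pr[B]\,(1-e^{-2\varepsilon^2})\big)^M\le e^{-Mb\varepsilon^2}.\qquad∎$$

### 4.1 Learning the Two-Hop Neighborhoods

Let $\widehat P(S)$ be the estimate of $P(S)$, and put
$$\widehat R(S)=\frac1{\max\{\widehat P(S),1/2\}},\qquad k=\lceil2d\ln(1/\eta)\rceil.$$

**Algorithm 1** (for an observed node $i$).

1. Start with $S=\emptyset$.
2. Repeat $\min\{k,n-1\}$ times: add to $S$ an observed node $j\notin S\cup\{i\}$ that maximizes $\widehat P(S\cup\{j\})$.
3. Output $\{j\in S:\widehat R(S\setminus\{j\})-\widehat R(S)>\eta\}$.

**Theorem 4.2.** *Let $\delta\in(0,1)$ and suppose that*
$$M\ge400\cdot2^k\,(d/\eta)^2\,\ln(2n^{k+1}/\delta).$$
*With probability at least $1-\delta$, Algorithm 1 outputs $N(i)$ for every $i$. The total running time is $O(Mkn^2)$.*

*Proof.* There are at most $n^{k+1}$ pairs $(i,S)$ with $i\notin S$ and $|S|\le k$. By Lemma 2.3(b) and the chain rule, each conditioning event has probability at least $2^{-k}$. By Lemma 4.1 and a union bound, with probability at least $1-\delta$ all these pairs satisfy $|\widehat P(S)-P(S)|\le\eta/(20d)$. Assume this holds. Since $1/x$ is $4$-Lipschitz on $[1/2,1]$,
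$$|\widehat R(S)-R(S)|\le\gamma:=\frac{\eta}{5d}.$$

Each round minimizes $\widehat R$, so it comes within $2\gamma$ of the best available value of $R$. By Theorem 3.2(a), a round that replaces $S$ by $S'$ satisfies
$$\Delta(S')\le\Big(1-\frac1{2d}\Big)\Delta(S)+2\gamma.$$
This also holds when $N\subseteq S$, since then both gaps vanish. After $k$ rounds,
$$\Delta(S)\le e^{-k/(2d)}+4d\gamma\le\eta+\tfrac45\eta<2\eta,$$
so $N\subseteq S$ by Theorem 3.2(b). If there are fewer than $k$ rounds, then $S=[n]\setminus\{i\}$ and again $N\subseteq S$.

For $j\in S$, we now have $R(S\setminus\{j\})-R(S)=\Delta(S\setminus\{j\})$. This is at least $2\eta$ if $j\in N$, and is zero otherwise. Its estimate has error at most $2\gamma<\eta$, so Step 3 outputs exactly $N$.

For each $i$, every round and every pruning test takes one pass through the samples, in time $O(Mn)$. There are at most $2k$ such passes. ∎

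### 4.2 Learning the Induced Markov Random Field

Summing out the hidden spins shows that $\Pr[X=x]\propto e^{f(x)}$, where
$$f(x)=\sum_{i\in[n]}h_ix_i+\sum_{a\text{ hidden}}\ln\cosh\Big(h_a+\sum_jJ_{aj}x_j\Big).$$
Write $f$ as a multilinear polynomial $\sum_Uf_U\prod_{j\in U}x_j$. Its constant term does not affect the distribution.

Every monomial containing $x_i$ is supported in $N(i)\cup\{i\}$. So the law of $X_i$ given the other observed spins depends only on $X_{N(i)}$. By Theorem 3.2(b) with $S=[n]\setminus\{i,j\}$, it depends on each $j\in N(i)$. Thus Theorem 4.2 recovers exactly the graph of this MRF. The coefficients can then be found by counting.

**Theorem 4.3.** *Let $\varepsilon\in(0,1]$. Suppose that $M$ satisfies the bound of Theorem 4.2, and also that*
$$M\ge q^{-d-2}\,\varepsilon^{-2}\,\ln(2^{d+1}n/\delta).$$
*With probability at least $1-2\delta$, in additional time $O(Mdn)$ we obtain a polynomial whose nonconstant coefficients are all within $\varepsilon$ of those of $f$.*

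*Proof.* For $x\in\{\pm1\}^{N(i)}$, let $p_i(x)=\Pr[X_i=+1\mid X_{N(i)}=x]$. Then
$$g_i(x):=\frac12\ln\frac{p_i(x)}{1-p_i(x)}=\sum_{U\subseteq N(i)}f_{U\cup\{i\}}\prod_{j\in U}x_j.$$
By Lemma 2.3(a), $p_i(x)\in[q,1-q]$ and $\Pr[X_{N(i)}=x]\ge q^d$. By Lemma 4.1 and a union bound over at most $2^dn$ pairs $(i,x)$, all the $p_i(x)$ are estimated within $q\varepsilon$ with probability at least $1-\delta$. Assume that this holds and that Algorithm 1 has found every $N(i)$.

Clip the estimates to $[q,1-q]$. On this interval the map $p\mapsto\frac12\ln\frac p{1-p}$ is $(1/q)$-Lipschitz, so we know each $g_i(x)$ within $\varepsilon$. For $U\subseteq N(i)$, the coefficient $f_{U\cup\{i\}}$ is the uniform average of $g_i(x)\prod_{j\in U}x_j$, so we know it within $\varepsilon$ as well. If several nodes give an estimate of the same coefficient, we use any one of them. All remaining nonconstant coefficients are zero.

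For each $i$, counting takes time $O(Md)$. The fast Walsh–Hadamard transform computes all the averages in time $O(d2^d)$, which is also $O(Md)$. ∎

Since $1/\eta=(e^\beta/\alpha)^{O(1)}$ and $k=O(d\ln(1/\eta))$, both sample bounds are met by $M=(e^\beta/\alpha)^{O(d)}\varepsilon^{-2}\ln(2n/\delta)$. This proves Theorem 1.1.
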